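# Near-Optimal Estimation of Every Constrained Bayes Risk with Soft Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft labels allow the best achievable performance on a classification task to be estimated without features or training. Existing estimators are analyzed one metric at a time. We show that one estimator, the optimal value on the empirical distribution of soft labels, is nearly minimax optimal for every objective and every set of constraints on the confusion matrix. If the matrix has $m$ entries and some estimator reaches error $\epsilon$ with $N$ soft labels, this plug-in estimator reaches error $4\epsilon$ with $O(N\sqrt m\log(mN))$. The factor $\sqrt m$ is necessary. No convexity, continuity or density assumption is made.

We also determine the minimax rate for the optimal fairness-accuracy tradeoff under every label-conditional parity criterion. At unfairness tolerance $\delta$, the sample complexity is $\Theta(\epsilon^{-2}\delta^{-\gamma})$ for an explicit $\gamma\in\{0,1,2\}$. The exponent is $0$ for group-aware demographic parity and equal opportunity, $1$ for their group-blind versions, and $2$ for group-blind or multiclass equalized odds. Under predictive parity, no finite sample size suffices.

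## 1 Introduction

The Bayes error of a binary task is $\mathbb E[\min\{\eta(X),1-\eta(X)\}]$, where $\eta(x)=\Pr(Y=1\mid X=x)$ is the soft label. It can therefore be estimated by averaging over soft labels alone [2]. Sharma et al. [1] carried this idea over to fair classification. For two classes, two observed groups, and demographic parity (DP) or equal opportunity (EOP), they estimate the error and unfairness of the optimal classifier at a fixed Lagrange multiplier. Their rates assume that the soft labels have a bounded density. They name group-blind classifiers, noisy soft labels, complex metrics and general multi-objective problems as directions for future work.

These directions raise a common question. Which performance limits can be estimated from soft labels, and how should they be estimated? Under constraints the optimal value is no longer an average, and it can be a discontinuous function of the distribution. One might expect each new metric to require its own estimator.

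Our main result shows that it does not (Theorem 4.1). For an arbitrary problem, the plug-in estimator matches any competitor after the sample size is multiplied by $\sqrt m$ and a logarithm. In particular, whenever a limit can be estimated uniformly, plugging in estimates it. For two classes and two groups, $m=8$, so only a logarithm is lost. The factor $\sqrt m$ cannot be improved (Theorem 4.2), and the guarantee extends to noisy soft labels (Corollary 4.4).

We then compute the rates for fairness constraints (Theorem 4.5). They fall into exactly three classes. The criteria in [1] lie in the easiest class, where the whole tradeoff curve can be estimated at rate $n^{-1/2}$ without any density assumption. In the other two classes, the exactly fair end of the curve cannot be estimated uniformly at all. For predictive parity this failure persists at positive tolerance (Proposition 4.6).

**Related Work**: Soft-label estimators have been developed for the binary and multiclass Bayes error [2, 3], for corrupted soft labels [4], for the optimal balanced error and AUC [5], and for fair classification [1]. The description of complex metrics through achievable confusion matrices follows Narasimhan et al. [7]. Xian and Zhao [6] analyze an empirical linear program for multiclass, group-aware and group-blind parity, with excess-risk bounds that worsen as the tolerance shrinks. For estimation of the optimal value, Theorem 4.5 determines when such a dependence is necessary and gives its order.

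General optimality theorems are known for affine functionals, through Le Cam's two-point method [9, 10], and for symmetric properties of discrete distributions, through profile maximum likelihood [11]. Our functionals belong to neither family, and two-point lower bounds cannot yield Theorem 4.1 (Remark 4.3).

The proofs borrow several ideas. Lemma A.1 uses the superadditivity of information, as in conditional limit theorems [12] and information-theoretic de Finetti theorems [13]. Lemma A.2 combines balanced sampling [14] with the use of second-level Fourier weight in pseudorandomness [15]. Lemma 3.3 uses derived predictors in the manner of [8], and Theorem 4.2 uses the collision estimator of [16].

## 2 Notations and Assumptions

An instance has features $X$ and a state $S$ in a finite set $\mathcal S$. In fairness applications $S=(Y,A)$ consists of the label and the group. The *soft label* is the vector $p=\Pr(S=\cdot\mid X)$.

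The states are partitioned into blocks, and the features reveal the block. Thus $p$ may be any probability vector supported in one block. The *group-aware* model has one block per group, and the *group-blind* model has a single block. We write $\mathbf 1_s$ for the soft label concentrated on state $s$.

Let $\mu$ be the law of $p$, and let $\pi=\mathbb E_\mu p$ be the prior. Any law of $p$ can occur, as one sees by taking $X=p$. We observe $n$ independent soft labels, with empirical distribution $\hat\mu$.

Fix $\kappa\ge0$. A law is *admissible* if all its priors are at least $\kappa$. Taking $\kappa=0$ imposes no restriction, while $\kappa>0$ is useful for metrics that condition on a state. We make no other distributional assumption.

Logarithms are natural. We write $h^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$ for the squared Hellinger distance. Proofs appear in the Appendix.

## 3 Bayes Optimal Constrained Classifiers

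Let $\mathcal D$ be a finite set of decisions and put $m=|\mathcal S||\mathcal D|$. A randomized classifier $g$ maps $p$ to a probability vector on $\mathcal D$. Its confusion matrix and the set of achievable matrices are

$$M_\mu(g)=\mathbb E_\mu[\,p\,g(p)^\top],\qquad Z(\mu)=\{M_\mu(g):g\text{ a classifier}\}.$$

Access to $X$ does not enlarge this set, because replacing $g(X)$ by $\mathbb E[g(X)\mid p]$ preserves the confusion matrix.

**Definition 3.1.** A *problem* is a Borel function $J$ from confusion matrices to $\mathbb R\cup\{+\infty\}$. Its Bayes optimal value is

$$T(\mu)=\inf_{M\in Z(\mu)}J(M),$$

which we assume is finite for admissible $\mu$. The *plug-in estimator* is $T(\hat\mu)$.

Constraints are encoded by the value $+\infty$. The priors are the row sums of $M$, so both the objective and the constraints may depend on them. The definition covers cost-sensitive risks, F-scores, worst-group errors and abstention, under any combination of parity, ratio and precision constraints. Unlike the estimator in [1], $T(\hat\mu)$ uses no sample splitting.

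We next specialize to fairness. Let $\mathcal S=[K]\times[G]$ and $\mathcal D=[K]$, with $K,G\ge2$. Let $R_\mu(g)$ be the $0$-$1$ error.

**Definition 3.2.** A *label-conditional parity criterion* is a list of disjoint nonempty sets $E_1,\dots,E_k\subseteq[K]$, with $k\ge1$. Let $\rho_{j,a}(g)$ be the law of the decision given $Y\in E_j$ and $A=a$. The unfairness and the optimal tradeoff are

$$\Delta_\mu(g)=\max_{j,a,a'}\|\rho_{j,a}(g)-\rho_{j,a'}(g)\|_\infty,\qquad T_\delta(\mu)=\inf\{R_\mu(g):\Delta_\mu(g)\le\delta\}.$$

The *exponent* $\gamma$ of the criterion is given by the following table.

| Criterion | Group-aware | Group-blind |
|---|---|---|
| $k=1$ (includes DP and EOP) | 0 | 1 |
| $k=K=2$ (binary equalized odds) | 0 | 2 |
| $k=2<K$ | 1 | 2 |
| $k\ge3$ (includes multiclass equalized odds) | 2 | 2 |

Computing $T_\delta(\hat\mu)$ is a linear program. If an empirical prior vanishes, we set the estimate to $0$. The next lemma bounds the steepness of the tradeoff.

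**Lemma 3.3.** Let $\nu$ have positive priors, and let $x\ge0$.

1. For every criterion and every $\delta>0$, $T_\delta(\nu)\le T_{\delta+x}(\nu)+x/\delta$.
2. If $\gamma=0$, then $T_\delta(\nu)\le T_{\delta+x}(\nu)+(K+4)x$ for every $\delta\ge0$.

## 4 Estimating Optimal Values Using Soft Labels

We first compare the plug-in estimator with all other estimators on an arbitrary problem. We then derive explicit rates for the tradeoffs of Definition 3.2.

### 4.1 Optimality of the Plug-in Estimator

**Theorem 4.1.** Fix any problem. Suppose that a possibly randomized estimator $\widetilde T$ uses $N\ge1$ soft labels and satisfies

$$\Pr_\nu\big(|\widetilde T-T(\nu)|>\epsilon\big)\le\beta\quad\text{for every admissible }\nu.$$

Let $\mu$ have all priors at least $2\kappa$.

1. **Error bound:** There is an absolute constant $C$ such that, for all $n\ge2$,
$$\Pr_\mu\big(|T(\hat\mu)-T(\mu)|>4\epsilon\big)\le 8\beta+\frac{CN\sqrt m\,\log n}{n}+2|\mathcal S|e^{-\kappa n/4}.$$

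2. **Sample complexity:** If $\beta\le1/4$ and $\alpha\in(0,1)$, the plug-in error is at most $4\epsilon$ with probability at least $1-\alpha$ whenever
$$n\ge C_\alpha\big(N\sqrt m\,\log(2mN)+\kappa^{-1}\log(2m)\big).$$
The constant $C_\alpha$ depends only on $\alpha$.

When $\kappa=0$, the last term in each display is omitted.

The competitor may be tailored to $J$ and $\epsilon$, and may use unlimited computation. The constants do not depend on the problem, so $J$ may also vary with $N$. The dependence on $m$ is sharp up to the logarithm.

**Theorem 4.2.** For every integer $\ell\ge64$ and every $u\in(0,1]$, there is a problem with $m=2\ell+2$ and $\kappa=0$ for which the following hold.

1. Some estimator reaches error $1/5$ with probability at least $0.99$ on every law, using $N=\Theta(\sqrt m/u)$ soft labels.
2. For some law and some $n=\Theta(N\sqrt m)$, the plug-in error equals $1$ with probability at least $1/2$.

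**Remark 4.3.** Two-point lower bounds cannot establish Theorem 4.1. Take two decisions, and let $J$ be the total variation distance between the prior and the uniform distribution. Two laws whose values differ by a constant can be distinguished with $O(1)$ soft labels. However, the plug-in estimator needs $\Omega(m)$ soft labels when $\mu$ is uniform on the $\mathbf 1_s$. Our proof therefore compares mixtures of laws.

The comparison also applies to noise. A *noise model* assigns to each admissible $\mu$ a set $\mathcal N(\mu)$ of admissible laws that the observed soft labels may follow. We require only that $\mu\in\mathcal N(\mu)$.

**Corollary 4.4.** Suppose that $\widetilde T$ estimates $T(\mu)$ within $\epsilon$, with failure probability at most $\beta<1/2$, from $N$ draws of any $\tilde\mu\in\mathcal N(\mu)$, for every admissible $\mu$. If $\tilde\mu$ has priors at least $2\kappa$, then Theorem 4.1 holds for the plug-in estimator computed from the noisy soft labels, with $6\epsilon$ in place of $4\epsilon$.

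### 4.2 Tradeoff Estimation

In this subsection $0<\kappa\le1/(5KG)$, and constants depend only on $K$, $G$ and $\kappa$.

**Theorem 4.5.** Consider a label-conditional parity criterion with exponent $\gamma$. For $n\ge1$ and $\delta\in[0,1]$, put

$$r_n(\delta)=\min\{1,(n\delta^\gamma)^{-1/2}\},\qquad\text{with }0^0=1.$$

1. **Upper bound:** For every admissible $\mu$,
$$\mathbb E\sup_{\delta'\ge\delta}|T_{\delta'}(\hat\mu)-T_{\delta'}(\mu)|\le C\,r_n(\delta).$$

2. **Lower bound:** Every estimator $\widetilde T$ based on $n$ soft labels satisfies
$$\sup_{\mu\text{ admissible}}\mathbb E|\widetilde T-T_\delta(\mu)|\ge c\,r_n(\delta).$$

For small $\epsilon$, the sample complexity is therefore $\Theta(\epsilon^{-2}\delta^{-\gamma})$. It is infinite when $\delta=0$ and $\gamma>0$.

The two nonzero exponents have different causes. When $\gamma=1$, a subpopulation of mass about $\delta$ can correct the unfairness on everyone else, so its size must be estimated to small relative error. When $\gamma=2$, changing the frequency of a common soft label by about $\delta$ can make every accurate classifier unfair.

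Finally, consider predictive parity for two classes and two observed groups. It requires the groups' precisions to differ by at most $\delta$ whenever both groups receive positive decisions with positive probability.

**Proposition 4.6.** For every $\delta\in[0,1/10]$ and every $n$, any estimator of the optimal error under predictive parity has worst-case expected error at least $1/16$ over admissible laws.

## 5 Conclusion

For any problem defined on confusion matrices, a specialized soft-label estimator can save at most a factor $\widetilde O(\sqrt m)$ in worst-case sample size over plugging in. For parity criteria with fixed numbers of classes and groups, it can save only a constant factor. The difficulty of estimating a tradeoff depends instead on the criterion and on whether the group is observed.

We do not know whether the logarithm in Theorem 4.1 can be removed. The theorem is also purely statistical, and does not provide an efficient algorithm for evaluating $T(\hat\mu)$ when $J$ is arbitrary.

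## A Helper Results

**Lemma A.1** (Conditioning on a short summary). Let $\hat\mu$ be the empirical distribution of $n$ independent draws from a finitely supported law $\mu$. Let $W$ be a function of $\hat\mu$ with entropy $H(W)$, and put $\nu_W=\mathbb E[\hat\mu\mid W]$. Then

$$\mathrm{TV}\big(\mathbb E\,\nu_W^{\otimes N},\mu^{\otimes N}\big)\le\frac N{2n}\sqrt{H(W)}.$$

*Proof.* Denote the draws by $U_1,\dots,U_n$. By symmetry, $\nu_W$ is the law of each $U_i$ given $W$. Given the sample, draw $U'_1,\dots,U'_N$ independently from $\nu_W$.

The triples $(W,U'_{\le j},U'_{j+1})$ and $(W,U'_{\le j},U_1)$ have the same law. The chain rule therefore gives

$$\mathrm{KL}\big(\mathbb E\,\nu_W^{\otimes N}\,\|\,\mu^{\otimes N}\big)=\sum_{j=0}^{N-1}I(U_1;U'_{\le j}).$$

Each term satisfies

$$I(U_1;U'_{\le j})\le\frac1nI(U_{\le n};U'_{\le j})\le\frac1nI(W;U'_{\le j})\le\frac jnI(W;U_1)\le\frac j{n^2}H(W).$$

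The first and last inequalities use the independence and symmetry of the $U_i$. The second is data processing. The third holds because the $U'_i$ are independent given $W$, each with the conditional law of $U_1$. Summing over $j$ and applying Pinsker's inequality proves the claim. ∎

For the next lemma, fix $\theta>0$ and a function $f:\mathbb N^L\to[0,1]$. For $z\in[0,1]^L$, let $P_zf$ be the mean of $f$ under independent counts $\mathrm{Poi}(\theta z_i)$. Define

$$F(z)=\mathbb E_\sigma P_\sigma f,\qquad v_i=z_i(1-z_i),\qquad V(z)=\sum_iv_i,$$

where the $\sigma_i\sim\mathrm{Bernoulli}(z_i)$ are independent. The function $F$ is multilinear.

**Lemma A.2** (Balancing against a test). Let $a_1,\dots,a_L\in\mathbb R^m$, and let $z^0\in[0,1]^L$ have sum $n$. There is a $z\in[0,1]^L$ such that

$$\sum_iz_ia_i=\sum_iz^0_ia_i,\qquad V(z)<m,\qquad P_zf\ge F(z^0)-\zeta_m,$$

where $\zeta_m=2\theta\sqrt m\log(n+1)+\theta^2m$.

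*Proof.* **(1) A bound on the Hessian.** Put $B_{ij}=\sqrt{v_iv_j}\,\partial_i\partial_jF(z)$. The diagonal of $B$ vanishes by multilinearity. We claim that $\|B\|_{\mathrm F}\le\sqrt2\,\theta$.

Let $\omega_i\sim\mathrm{Poi}(\theta)$ be independent. Then $F=\mathbb E_\omega F_\omega$, where

$$F_\omega(z)=\mathbb E_\sigma f(\sigma_1\omega_1,\dots,\sigma_L\omega_L).$$

The variables $(\sigma_i-z_i)(\sigma_j-z_j)/\sqrt{v_iv_j}$, for $i<j$ with $v_iv_j>0$, are orthonormal. The corresponding coefficient of $f(\sigma_1\omega_1,\dots,\sigma_L\omega_L)$ is $\sqrt{v_iv_j}\,\partial_i\partial_jF_\omega$. Bessel's inequality gives

$$\sum_{i<j}v_iv_j(\partial_i\partial_jF_\omega)^2\le1.$$

The derivative $\partial_i\partial_jF_\omega$ vanishes unless $\omega_i,\omega_j>0$, an event of probability at most $\theta^2$. By Cauchy–Schwarz,

$$(\partial_i\partial_jF)^2\le\theta^2\,\mathbb E_\omega(\partial_i\partial_jF_\omega)^2.$$

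Multiplying by $v_iv_j$ and summing proves the claim.

**(2) Choice of $z$.** Put $\lambda=2\theta\sqrt m$. Let $z$ maximize

$$\Phi(z)=F(z)-\lambda\log(V(z)+m)$$

over the compact set $\{z\in[0,1]^L:\sum_iz_ia_i=\sum_iz_i^0a_i\}$.

Restrict attention to coordinates with $0<z_i<1$. On these coordinates, let $\mathcal U$ be the space of vectors $x$ satisfying $\sum_ix_i\sqrt{v_i}\,a_i=0$. Let $\Pi$ be the orthogonal projection onto $\mathcal U^\perp$, which has rank at most $m$.

For $x\in\mathcal U$, small moves in either direction along $(\sqrt{v_i}x_i)_i$ are feasible. The second derivative of $\Phi$ in this direction is therefore nonpositive. Dropping the nonnegative squared-gradient term from the logarithm gives

$$x^\top Bx+\frac{2\lambda\sum_iv_ix_i^2}{V+m}\le0.$$

Sum this over an orthonormal basis of $\mathcal U$. Since $\operatorname{tr}B=0$ and $\sum_iv_i\Pi_{ii}\le m/4$, we obtain

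$$2\lambda\,\frac{V-m/4}{V+m}\le\operatorname{tr}(B\Pi)\le\sqrt2\,\theta\sqrt m.$$

If $V\ge m$, the left side is at least $\frac32\theta\sqrt m$, a contradiction. Hence $V(z)<m$. Moreover, $\Phi(z)\ge\Phi(z^0)$ and $V(z^0)\le n$ imply

$$F(z)\ge F(z^0)-\lambda\log(n+1).$$

**(3) From $F(z)$ to $P_zf$.** For any $\psi:\mathbb N\to[0,1]$, the function $t\mapsto\mathbb E\psi(\mathrm{Poi}(\theta t))$ has second derivative at most $2\theta^2$ in absolute value. At $t=z_i$, it thus differs from its linear interpolant on $[0,1]$ by at most $\theta^2v_i$. Replacing one coordinate at a time gives $|P_zf-F(z)|\le\theta^2V(z)\le\theta^2m$. ∎

**Lemma A.3** (Le Cam's bound along a path). Suppose that a continuous path of admissible laws has Hellinger length at most $\ell>0$, and that $T$ differs by $\Gamma$ at its endpoints. Every estimator based on $n$ soft labels has worst-case expected error at least $\Gamma/(4\lceil2\ell\sqrt n\rceil)$.

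*Proof.* Cut the path into $\lceil2\ell\sqrt n\rceil$ pieces of length at most $1/(2\sqrt n)$. The endpoints $\nu,\nu'$ of some piece have values differing by at least $\Gamma/\lceil2\ell\sqrt n\rceil$. They also satisfy $\mathrm{TV}(\nu^{\otimes n},\nu'^{\otimes n})\le\sqrt n\,h(\nu,\nu')\le1/2$. The two expected errors therefore sum to at least half the difference in values. ∎

## B Proofs for Section 3

We first record how to restore nonnegativity to a perturbed classifier. Extend $\rho_{j,a}$ linearly to functions $\tilde g$ whose coordinates sum to one, and define $\Delta(\tilde g)$ by the same formula. If $\|\tilde g-g\|_\infty\le x$ for a classifier $g$, then $g'_d=(\tilde g_d+x)/(1+Kx)$ is a classifier, and

$$\Delta(g')\le\Delta(\tilde g),\qquad R(g')\le R(g)+(K+2)x.\tag{1}$$

Indeed, all differences of rates are divided by $1+Kx$, and $\|g'-g\|_\infty\le(K+2)x$.

**Proof of Lemma 3.3.** For part 1, mix a $(\delta+x)$-fair classifier with a constant classifier, giving the latter weight $x/(\delta+x)$.

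For part 2, the function $\delta\mapsto T_\delta$ is convex, because $R$ is affine and $\Delta$ is convex. It suffices to prove $T_0\le T_x+(K+4)x$. Let $\Delta(g)\le x$.

If $k=1$, add $\rho_{1,1}(g)-\rho_{1,a}(g)$ to $g$ on group $a$, and apply (1).

If $k=K=2$, let $z_a$ be the first coordinate of $\rho_{2,a}(g)-\rho_{1,a}(g)$. The interval spanned by the $z_a$ has length at most $2x$. Let $z_*$ be its point nearest to zero, so that $z_*/z_a\in[0,1]$, with $0/0=1$. On group $a$, replace $g$ by

$$\rho_{1,a}(g)+\frac{z_*}{z_a}\big(g-\rho_{1,a}(g)\big).$$

This classifier has the same $\rho_{1,a}$, and all its $z_a$ equal $z_*$. Each $\rho_{2,a}$ moves by at most $2x$. Since $E_1$ and $E_2$ are single labels, the error also moves by at most $2x$. The correction used for $k=1$ now equalizes both rates. ∎

## C Proofs for Section 4

**Proof Sketch:** For Theorem 4.1, we convert each kind of plug-in failure into a failure of the competitor.

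- **Underestimation** is witnessed by one confusion matrix. Averaging the empirical distributions that share a witness essentially preserves it. By Lemma A.1, the resulting mixture is hard to distinguish from the truth.
- **Overestimation** cannot occur on a weighted sample that reproduces the confusion matrix of an optimal classifier. By Lemma A.2, no test separates all such samples from ordinary ones.

### C.1 Proof of Theorem 4.1

We may assume that $\beta\le1/2$ and $N\sqrt m\le n$, since otherwise the error bound is trivial.

**(1) Reduction to a finite population.** Draw $L=n^3$ independent soft labels $p^1,\dots,p^L$ from $\mu$, and let $\mu_L$ be their empirical distribution. The empirical distribution of a uniformly random $n$-subset has the law of $\hat\mu$.

By the multiplicative Chernoff bound, the probability that $\mu_L$ or $\hat\mu$ is inadmissible is at most $2|\mathcal S|e^{-\kappa n/4}$. It is zero when $\kappa=0$.

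Run $\widetilde T$ on $N$ independent draws from $\mu_L$. An index repeats with probability at most $N^2/L\le1/n$. The output is thus more than $\epsilon$ from $T(\mu)$ with probability at most $\beta+1/n$. If $\mu_L$ is admissible and $|T(\mu_L)-T(\mu)|>2\epsilon$, the same event has conditional probability at least $1/2$. Hence

$$\Pr\big(\mu_L\text{ admissible},\ |T(\mu_L)-T(\mu)|>2\epsilon\big)\le2\beta+2/n.\tag{2}$$

For the next two steps, fix a population with $\mu_L$ admissible, and put $t=T(\mu_L)$.

**(2) Underestimation.** In this step we sample with replacement, which changes probabilities by at most $n^2/L=1/n$. Call $\hat\mu$ *low* if it is admissible and $T(\hat\mu)<t-2\epsilon$. For each low $\hat\mu$, choose a classifier $g$ whose matrix $M=M_{\hat\mu}(g)$ satisfies $J(M)<t-2\epsilon$.

We first give $M$ a short description. Put $\tau=n^{-4}$, and round each $g_d(p)$ down to a multiple $g'_d(p)$ of $\tau$. The matrix $M'=\mathbb E_{\hat\mu}[p\,g'(p)^\top]$ is entrywise at most $M$, and its entries sum to at least $1-m\tau$.

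Each nonzero $M'_{sd}$ lies in $[\tau p_s^i/n,\ p_s^i]$ for some $i$. To see this, take the largest $p_s^i$ among sampled points with $g'_d(p^i)>0$. Round the entry up to the grid

$$\{0\}\cup\{p_s^i(1-\tau)^j:\ i\le L,\ 0\le j\le5n^5\},$$

and call the resulting matrix $W$. Since $(1-\tau)^{5n^5}\le\tau/n$, we have entrywise

$$(1-\tau)W\le M'\le W.\tag{3}$$

Set $W=*$ if $\hat\mu$ is not low. Each grid has at most $n^{11}$ points, so $H(W)\le12m\log n$.

Fix an attained value $w\ne*$. Let $M^w$ be the matrix $M$ of one empirical distribution with $W=w$. By (3),

$$D=M^w-(1-\tau)\,\mathbb E[M'\mid W=w]$$

is entrywise nonnegative. Its entries sum to at most $(m+1)\tau\le2/n^2$.

Define a joint law of a soft label and a decision as follows. Give $(p,d)$ mass

$$(1-\tau)\,\mathbb E[\hat\mu(\{p\})\,g'_d(p)\mid W=w],$$

and give $(\mathbf 1_s,d)$ additional mass $D_{sd}$. Its confusion matrix is exactly $M^w$, so its total mass is one. Let $\nu_w^*$ be its soft-label marginal. The conditional law of the decision is a classifier, and therefore $M^w\in Z(\nu^*_w)$. The priors of $\nu^*_w$ are the row sums of $M^w$. Consequently,

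$$\nu_w^*\text{ is admissible},\qquad T(\nu_w^*)<t-2\epsilon,\qquad \mathrm{TV}\big(\nu_w^*,\mathbb E[\hat\mu\mid W=w]\big)\le2/n^2.$$

For $w=*$, put $\nu_w^*=\mathbb E[\hat\mu\mid W=*]$. Lemma A.1 now gives

$$\mathrm{TV}\big(\mathbb E(\nu_W^*)^{\otimes N},\mu_L^{\otimes N}\big)\le\frac2n+\frac Nn\sqrt{3m\log n}.$$

The event $\{\widetilde T<t-\epsilon\}$ has probability at most $\beta$ under $\mu_L$. Under every $\nu_w^*$ with $w\ne*$, it has probability at least $1/2$. Thus, also for sampling without replacement,

$$\Pr(\hat\mu\text{ is low})\le2\beta+\frac{CN\sqrt{m\log n}}n.\tag{4}$$

**(3) Overestimation.** Fix $\epsilon'>0$. Call $\hat\mu$ *high* if it is admissible and $T(\hat\mu)>t+2\epsilon+\epsilon'$. Choose $g$ with $J(M_{\mu_L}(g))\le t+\epsilon'$, and set

$$a_i=p^ig(p^i)^\top\in\mathbb R^m,\qquad z_i^0=n/L,\qquad\theta=2N/n.$$

We define a test $f$ on count vectors. List each $p^i$ as often as its count, and shuffle the list. Let $f$ be the probability that the list has at least $N$ entries and that $\widetilde T$, run on the first $N$, exceeds $t+\epsilon+\epsilon'$.

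If $\sum_iz_i=n$, then under $P_z$ the list consists of $\mathrm{Poi}(2N)$ independent draws from the law $\nu_z$ that puts mass $z_i/n$ on $p^i$.

Apply Lemma A.2. The entries of each $a_i$ sum to one, so the resulting $z$ has sum $n$ and satisfies $M_{\nu_z}(g)=M_{\mu_L}(g)$. Hence $\nu_z$ is admissible and $T(\nu_z)\le t+\epsilon'$. It follows that $P_zf\le\beta$, and so

$$F(z^0)\le\beta+\zeta_m.\tag{5}$$

The quantity $F(z^0)$ averages over subsets of random size. To pass to size exactly $n$, let $\bar f$ be the average of $f$ over all permutations of its $L$ arguments. This averaging does not change $F(z^0)$. Apply Lemma A.2 to $1-\bar f$, with $m=1$ and all $a_i=1$. We obtain a vector $z'$ with sum $n$ such that

$$V(z')<1,\qquad P_{z'}\bar f\le F(z^0)+\zeta_1.$$

Rounding $z'$ to the nearest binary vector moves it by at most $2V(z')<2$ in $\ell_1$. After changing at most one more coordinate, we obtain the indicator $\sigma$ of an $n$-subset with $\|\sigma-z'\|_1\le3$. Coupling the Poisson counts gives $P_\sigma\bar f\le P_{z'}\bar f+3\theta$.

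Now $P_\sigma\bar f$ is the average of $P_{\sigma'}f$ over all $n$-subsets $\sigma'$. Every high subset satisfies

$$P_{\sigma'}f\ge(1-\beta)\Pr(\mathrm{Poi}(2N)\ge N)\ge1/4.$$

Combining these bounds with (5), and using $\theta\sqrt m\le2$, gives

$$\Pr(\hat\mu\text{ is high})\le4(\beta+\zeta_m+\zeta_1+3\theta)\le4\beta+\frac{CN\sqrt m\log n}n.\tag{6}$$

**(4) Conclusion.** Let $\epsilon'\downarrow0$ in (6). Adding (2), (4), (6) and the probability of inadmissibility proves part 1. For part 2, first replace $\widetilde T$ by the median of $O(\log(2/\alpha))$ independent copies, so that $\beta\le\alpha/24$. Then apply part 1. ∎

**Proof of Corollary 4.4.** Every admissible law belongs to its own noise set, so $\widetilde T$ satisfies the hypothesis of Theorem 4.1. On draws from $\tilde\mu$, it is within $\epsilon$ of each of $T(\mu)$ and $T(\tilde\mu)$ with probability greater than $1/2$. Thus $|T(\mu)-T(\tilde\mu)|\le2\epsilon$. Apply Theorem 4.1 to $\tilde\mu$. ∎

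### C.2 Proof of Theorem 4.2

Take states $0,1,\dots,\ell$ and two decisions. Put $Q=\sum_{s=1}^\ell\pi_s^2$ and $Q_0=u^2/\ell$. Let $J$ be $Q/Q_0-1$, truncated to $[0,1]$.

For part 1, draw one state from each soft label. Let $\widehat Q$ be the fraction of pairs that have the same nonzero state. Then $\mathbb E\widehat Q=Q$. Disjoint pairs are independent and $\sum_{s\ge1}\pi_s^3\le Q^{3/2}$, so

$$\operatorname{Var}\widehat Q\le C\big(Q/N^2+Q^{3/2}/N\big).$$

Take $N=\lceil C_0/\sqrt{Q_0}\rceil$ with $C_0$ a large constant. By Chebyshev's inequality, $|\widehat Q-Q|\le\max\{Q,Q_0\}/20$ with probability at least $0.99$. On this event, the truncated estimate has error at most $3/20$ if $Q\le3Q_0$, and error zero otherwise.

For part 2, let $\mu$ give mass $1-u$ to $\mathbf 1_0$ and mass $u/\ell$ to every other $\mathbf 1_s$. Then $T(\mu)=0$. Take $n=\lfloor\ell/(4u)\rfloor$, so that $nu\ge15$. By Chebyshev's inequality, with probability at least $1/2$ there are at least $nu/2$ observations with nonzero state. The empirical value of $Q$ is then at least $u/(2n)\ge2Q_0$, so $T(\hat\mu)=1$. ∎

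### C.3 Proof of the Upper Bound in Theorem 4.5

Let $\mathcal H$ consist of the intersections of at most $K$ open or closed halfspaces in $\mathbb R^{\mathcal S}$, including the whole space. For a bounded function $w$, put

$$D(w)=\sup_{H\in\mathcal H}\big|(\mathbb E_{\hat\mu}-\mathbb E_\mu)[w\,\mathbb I_H]\big|.$$

The class $\mathcal H$ has finite VC dimension. The maximal inequality for VC classes with envelope $|w|$ [17, Theorems 2.6.7 and 2.14.1] gives

$$\mathbb E D(w)\le C\sqrt{\mathbb E_\mu w^2/n}.\tag{7}$$

Let $\mathcal G$ be the convex hull of the rules $p\mapsto\arg\min_d\sum_sp_sc_{sd}$, with ties broken by index. These rules minimize every linear function on $Z(\nu)$. By separation, the matrices of $\mathcal G$ are dense in $Z(\nu)$ for every $\nu$. By the continuity in Lemma 3.3, it suffices to transfer classifiers $g\in\mathcal G$ between $\mu$ and $\hat\mu$. Each coordinate of such a classifier is a convex combination of indicators from $\mathcal H$.

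Below, $(\nu,\nu')$ denotes either ordering of $(\mu,\hat\mu)$.

**(1) Exponents 0 and 2.** Put $\xi_0=\max_sD(p_s)$, so that $\mathbb E\xi_0\le C/\sqrt n$. If $\xi_0\le\kappa/2$, the error and unfairness of every $g\in\mathcal G$ change by $O(\xi_0)$ between $\nu$ and $\nu'$. Lemma 3.3 then bounds the estimation error, for all $\delta'\ge\delta$, by $C\xi_0/\delta$ in general and by $C\xi_0$ when $\gamma=0$. If $\xi_0>\kappa/2$, these bounds still hold because the error is at most one.

**(2) Exponent 1.** Assume $\delta>0$. We work with families of events $B_0,\dots,B_r\subseteq\mathcal S$. In the blind case with $k=1$, there is one family, consisting of the events $E_1\times\{a\}$. In the aware case with $k=2$, each group $a$ has its own family $B_0=E_1\times\{a\}$, $B_1=E_2\times\{a\}$.

Fix a family, and let $q_i(p)=p(B_i)$. For a scalar function $f$, define

$$\rho_i^\nu(f)=\frac{\mathbb E_\nu[q_if]}{\mathbb E_\nu q_i},\qquad z_i^\nu(f)=\rho_i^\nu(f)-\rho_0^\nu(f),\qquad w_i=\frac{q_i}{\mathbb E_\mu q_i}-\frac{q_0}{\mathbb E_\mu q_0}.$$

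For $1\le i\le r$, put

$$u_i^\nu(f)=\mathbb E_\nu\big[w_i\,(f-\rho_0^\nu(f))\big]=\frac{\mathbb E_\nu q_i}{\mathbb E_\mu q_i}\,z_i^\nu(f).\tag{8}$$

The map $u^\nu$ is linear and vanishes on constants. Consider the norm

$$\|\lambda\|_\nu=\max_{|f|\le1}\lambda\cdot u^\nu(f)+\delta\|\lambda\|_1.$$

Since $\mathbb E_\mu w=0$, we have $\|\lambda\|_\mu=\mathbb E_\mu|\lambda\cdot w|+\delta\|\lambda\|_1$. Therefore

$$\mathbb E_\mu(\lambda\cdot w)^2\le C\|\lambda\|_1\,\mathbb E_\mu|\lambda\cdot w|\le C\|\lambda\|_\mu^2/\delta.$$

Choose an Auerbach basis $\lambda^1,\dots,\lambda^r$ for $\|\cdot\|_\mu$. Its vectors have norm one, and every unit vector has coordinates of magnitude at most one in this basis. Let $\xi$ be $\xi_0$ plus the sum of $D(\lambda^i\cdot w)$ over all basis vectors and all families. By (7),

$$\mathbb E\xi\le C/\sqrt{n\delta},\qquad D(\lambda\cdot w)\le\xi\|\lambda\|_\mu\quad\text{for every }\lambda.$$

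We will show that the estimation error is $O(\xi)$. We may assume $\xi\le\min\{1/8,\kappa/2\}$.

For any convex combination $f$ of indicators from $\mathcal H$, the first expression in (8) gives

$$|\lambda\cdot(u^{\hat\mu}(f)-u^\mu(f))|\le2\xi\|\lambda\|_\mu.\tag{9}$$

Taking $f=\mathbb I(\lambda\cdot w>0)$ and using $2f-1$ in the definition of the norm shows that $\|\lambda\|_{\hat\mu}\ge(1-4\xi)\|\lambda\|_\mu\ge\|\lambda\|_\mu/2$. The right side of (9) is thus at most $4\xi\|\lambda\|_{\nu'}$.

This last expression is the support function of the compact convex set

$$\{u^{\nu'}(b):|b|\le4\xi\}+[-4\xi\delta,4\xi\delta]^r.$$

For $g\in\mathcal G$, that set therefore contains $u^\nu(g_d)-u^{\nu'}(g_d)$ for each decision $d$. So there are functions $b_d$ of size $O(\xi)$ with

$$u^{\nu'}(g_d+b_d)=u^\nu(g_d)+O(\xi\delta).$$

The vectors $u^\nu(g_d)-u^{\nu'}(g_d)$ sum to zero over $d$. Subtracting the average of the $b_d$ thus ensures $\sum_db_d=0$ and at most doubles the bounds. In the aware case, we choose $b$ separately on each group. By (8),

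$$z_i^{\nu'}(g_d+b_d)=c_i\,z_i^\nu(g_d)+O(\xi\delta),\qquad c_i=\frac{\mathbb E_\nu q_i}{\mathbb E_{\nu'}q_i}=1+O(\xi).\tag{10}$$

In the blind case, put $\tilde g=g+b$, and note that $|z_i^\nu(g_d)|\le\Delta_\nu(g)$. In the aware case, define on each group

$$\tilde g_d=\rho_0^\nu(g_d)+\frac{g_d+b_d-\rho_0^{\nu'}(g_d+b_d)}{c_1}.$$

By (10), both rates of this $\tilde g$ under $\nu'$ are within $O(\xi\delta)$ of those of $g$ under $\nu$.

In either case, the coordinates of $\tilde g$ sum to one, $\|\tilde g-g\|_\infty=O(\xi)$, and

$$\Delta_{\nu'}(\tilde g)\le(1+C\xi)\Delta_\nu(g)+C\xi\delta.$$

Equation (1) and part 1 of Lemma 3.3 now give $T_{\delta'}(\nu')\le T_{\delta'}(\nu)+C\xi$ for every $\delta'\ge\delta$. Using both orderings and taking expectations completes the proof. ∎

### C.4 Proof of the Lower Bound in Theorem 4.5

Each construction starts from the uniform prior on $(Y,A)$ and specifies a feature $X$. In the aware model, the classifier also sees $A$.

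**(1) The rate $n^{-1/2}$.** Let $X$ reveal $Y$ with probability $q$ and be blank otherwise. A Bayes classifier that ignores $A$ is exactly fair, so $T_\delta=(1-q)(1-1/K)$. Lemma A.3, applied to $q\in[1/4,3/4]$, gives the lower bound $c/\sqrt n$.

This settles $\gamma=0$, and also every $\delta$ above a fixed positive constant. From now on $\delta$ is sufficiently small. Put $t=C_1\delta$ for a large constant $C_1$. When $\delta=0$, take $t>0$ arbitrarily small instead.

**(2) Exponent 1.** Choose $b:[K]\to[-1/2,1/2]$ with $\max b-\min b\ge1/2$. In the aware case, also require $b$ to sum to zero on each of $E_1$ and $E_2$. This is possible because $K>2$: either some $E_j$ contains two labels, or some label lies outside both.

For $|t'|\le1/2$, define a channel to $X\in\{-1,1\}$ by

$$Q_{t'}(x\mid y,a)=\frac{1+x\big(b(y)+t'\,\mathbb I(y\in E_1,\ a=1)\big)}2.$$

Under $Q_0$, a Bayes classifier $g^0$ that ignores $A$ is exactly fair. Its accuracy in every group is at least $5/(4K)$. Let $R_0$ be its error.

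Now consider a $\delta$-fair classifier under $Q_t$. Let $g_+$ and $g_-$ be its decision vectors on group 1 when $X=1$ and $X=-1$.

- In the blind case, $\rho_{1,1}-\rho_{1,2}=t(g_+-g_-)/2$.
- In the aware case, $\rho_{1,1}-\rho_{2,1}=t(g_+-g_-)/2$, while $\rho_{1,2}=\rho_{2,2}$.

In both cases $\|g_+-g_-\|_\infty\le4\delta/t$, so the accuracy in group 1 is at most $1/K+4\delta/t$. The other groups have the same distribution as under $Q_0$. For $C_1\ge32K$, the soft-label law $\mu_0$ of $Q_t$ therefore satisfies

$$T_\delta(\mu_0)\ge R_0+\frac1{8KG}.$$

Let $\mu_q$ be obtained by revealing the whole state with probability $q$ and using $Q_t$ otherwise. At $q=2t$, a classifier can simulate a feature from $Q_{-(1-q)/2}$ whenever the state is revealed. The real or simulated feature then follows $Q_0$ overall, because $(1-q)t-q(1-q)/2=0$. Applying $g^0$ shows that $T_\delta(\mu_{2t})\le R_0$.

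All these laws have the uniform prior. Data processing gives $h(\mu_q,\mu_{q'})\le C|\sqrt q-\sqrt{q'}|$ for $q,q'\le1/2$. The path $q\in[0,2t]$ thus has length $O(\sqrt t)$, and Lemma A.3 gives $c\min\{1,(n\delta)^{-1/2}\}$.

**(3) Exponent 2.** We multiply the probability of one observed value by $1+t$ and renormalize, leaving every posterior unchanged. Doing so gradually traces an admissible path of Hellinger length $O(t)$. Put $q=(1+t)/(2+t)$, so that $q-1/2\ge t/6$ for $t\le1$.

*Aware case, $k\ge3$.* Let $X\in\{0,1\}$. Let $\Pr(X=1\mid Y,A)$ equal $0$ on $E_1$, $1$ on $E_3$, and $1/2$ elsewhere. Predicting a label in $E_1$ when $X=0$ and a label in $E_3$ when $X=1$ is exactly fair, with accuracy $2/K$.

Reweight the value $(X,A)=(1,1)$. Then $\rho_{1,a}=g(0,a)$ and $\rho_{3,a}=g(1,a)$, while

$$\rho_{2,1}=(1-q)g(0,1)+q\,g(1,1),\qquad\rho_{2,2}=\tfrac12\big(g(0,2)+g(1,2)\big).$$

For a $\delta$-fair classifier, these identities force $(q-1/2)\|g(1,1)-g(0,1)\|_\infty\le2\delta$.

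*Blind case, $k\ge2$.* Let $X=0$ with probability $0$ on $E_1$ and probability $1/2$ elsewhere. Otherwise, let $X=1$ in group 1 and $X=2$ in every other group. Predicting a label in $E_2$ when $X=0$ and a label in $E_1$ otherwise is exactly fair, with accuracy $3/(2K)$.

Reweight the value $X=1$. Then $\rho_{1,1}=g(1)$ and $\rho_{1,2}=g(2)$, while

$$\rho_{2,1}=(1-q)g(0)+q\,g(1),\qquad\rho_{2,2}=\tfrac12\big(g(0)+g(2)\big).$$

For a $\delta$-fair classifier, these identities force $(q-1/2)\|g(1)-g(0)\|_\infty\le2\delta$.

In both cases, every $\delta$-fair classifier for the reweighted law is within $O(\delta/t)$ of a constant classifier. Its accuracy is at most $(1+t)/K+O(\delta/t)$, which is below $5/(4K)$ when $C_1$ is large and $\delta$ is small. The endpoint values therefore differ by at least $1/(4K)$. Lemma A.3 gives $c\min\{1,(n\delta^2)^{-1/2}\}$. ∎

### C.5 Proof of Proposition 4.6

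Take equally likely groups and $0<t\le1/20$. Let the positive-class probability be identically $3/4+\delta+t$ in group 1 and identically $3/4$ in group 2. Whenever a group's precision is defined, it equals this constant. A fair classifier must therefore reject an entire group, and has error at least $3/8$.

Now set the positive-class probability to $0$ on a fraction $t/(3/4+\delta+t)$ of group 1. That group's base rate becomes $3/4+\delta$. Accepting everyone is now fair and has error at most $1/4$.

Both laws are admissible, and their total variation distance is at most $t$. Any estimator thus has expected error at least $(1-nt)/16$ on one of them. Letting $t\downarrow0$ proves the claim. ∎
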